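# The Last Iterate of BlockProx by Backward Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Kuang, Alacaoglu and Friedlander (2025) proved that the last iterate of their decentralized method BlockProx converges at the rate $O(\log k/\sqrt k)$ under bounded subgradients. This paper gives a shorter, self-contained proof with a smaller constant. We state the bound for every starting time and every comparison point, and induct backward on the starting time. The inductive step is a single substitution. It needs no suffix averages, auxiliary sequence of points, or Moreau envelope. The one-step inequality behind the proof also yields the other three convergence theorems of Lin et al.

**Keywords:** last-iterate convergence, decentralized optimization, proximal methods, stochastic subgradient methods

## 1 Introduction

We consider a network of $n$ nodes that cooperate to solve

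$$
\min_{x\in\mathbb R^{nd}} H(x):=F(x)+G(x),\qquad F(x):=\sum_{i=1}^n f_i(x_i),\quad G(x):=\sum_{j=1}^m G_j(x). \tag{1.1}
$$

All functions are real-valued and convex, and node $i$ owns the block $x_i\in\mathbb R^d$. In BlockProx, each node takes a subgradient step on its own loss, followed by a proximal step on one regularizer that it draws at random.

The main theorem of Lin et al. (2025, Theorem 5.6, "Convergence under Bounded Subgradients") concerns the last iterate $x^k$. Suppose that the subgradients of $F$ and of each $G_j$ have norm at most $c$, and that $x^0$ lies at distance $D$ from the solution set. With stepsizes $\alpha_t=\alpha/\sqrt{t+1}$, the theorem asserts that

$$
\mathbb E[H(x^k)-H^*]\le\frac1{2\sqrt{k+1}}\left(\frac{D^2}{\alpha}+3(2m^2+m+1)\,\alpha c^2\bigl(1+\log(k+1)\bigr)\right). \tag{1.2}
$$

### 1.1 The Last-Iterate Bottleneck

The analysis starts from an inequality, valid for every comparison point $y$, of the form

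$$
\mathbb E_t\|x^{t+1}-y\|^2\le\|x^t-y\|^2-2\alpha_t\bigl[H(x^t)-H(y)\bigr]+C\alpha_t^2, \tag{1.3}
$$

where $\mathbb E_t$ conditions on the draws made before iteration $t$. Summing (1.3) controls an average of the objective values. These values need not decrease, so a further argument must isolate the last one. That argument occupies most of the original proof.

### 1.2 Induction on the Starting Time

Suppose that a last-iterate bound holds for the run that starts at time $t+1$, for every $y$. Inserting (1.3) moves the start to time $t$, but leaves the unwanted term $-H(x^t)$. To remove it, we need a lower bound on $H(x^t)$ in terms of the final objective value. *The inequality just obtained supplies this bound when evaluated at $y=x^t$.* Substituting it back completes the induction.

### 1.3 Contributions and Roadmap

Section 2 recalls the method, and Section 3 contains the proofs.

*Last-iterate argument* (Section 3.2). We derive (1.3) in one computation (Lemma 3.1) and pass to the last iterate by the induction above (Lemma 3.2). The proof of Lemma 3.2 is the main contribution.

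*Main theorem* (Section 3.3). Theorem 3.3 gives (1.2) under the original hypotheses, for every $k\ge0$ and $\alpha>0$, with a smaller constant.

*Remaining rates* (Section 3.4). We recover the smooth and strongly convex guarantees of Lin et al. from Lemma 3.1 by standard arguments. The main theorem does not depend on this section.

### 1.4 Related Work

The last-iterate proofs closest to ours fall into three groups, which Table 1 compares.

The first group uses *suffix averages*. Taking an iterate as the comparison point, as we also do, goes back to Zhang (2004) and Shamir and Zhang (2013). Lin et al. follow the version of Orabona (2020), and Beretta et al. (2026, Appendix B.2) give a compact version for constant stepsizes. The partial fraction in our final estimate also appears in Orabona's argument and in that of Lin et al.

The second group uses the *moving comparison point* of Zamani and Glineur (2023). Liu and Zhou (2024) and Vaidyan et al. (2026b) develop it for stochastic methods.

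The third group uses a *Moreau envelope* whose parameter is proportional to the sum of the remaining stepsizes. Grimmer and Shen (2026) interpret their induction this way, and Condat and Richtárik (2026) make the envelope itself the potential. They treat smooth losses and obtain exact worst-case constants, which we do not attempt. Their idea is the nearest to ours, because minimizing our induction hypothesis over $y$ would produce such an envelope. They propagate an upper bound on that minimum forward in time, working with the proximal point of the full objective. Going backward lets $y$ remain arbitrary, so we need neither the minimum nor the point that attains it.

| Argument | Objects introduced | Work after the one-step estimate |
|---|---|---|
| Suffix averages | An average over each suffix of the run | Telescope each suffix, compare consecutive averages, evaluate a double sum |
| Moving comparison point | Weights and a second sequence of points | Apply Jensen's inequality, telescope, choose weights that cancel intermediate values |
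| Moreau envelope | Envelopes and proximal points of $H$ | Prove descent of the envelope, telescope, return to $H$ |
| Backward induction (here) | Only the terms of the bound itself | Set $y=x^t$ and substitute back |

*Table 1: Routes to a last-iterate bound.*

Bounds of the form in Lemma 3.2 are known for stochastic subgradient methods (Defazio et al., 2023; Liu and Zhou, 2024). We claim only its proof, which we have not seen elsewhere. Lemma 3.1 combines two known ideas: the blockwise averaging identity of Lin et al., and the analysis of a proximal step on a convex model (Bertsekas, 2011; Asi and Duchi, 2019; Davis and Drusvyatskiy, 2019). We prove both in place.

## 2 The BlockProx Method

Given $x^0$ and deterministic stepsizes $\alpha_t>0$, BlockProx selects $g^t\in\partial F(x^t)$ and sets

$$
x_i^{t+1}=\Bigl[\operatorname{prox}_{m\alpha_tG_{j_i^t}}\bigl(x^t-\alpha_tg^t\bigr)\Bigr]_i,\qquad i=1,\dots,n. \tag{2.1}
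$$

The indices $j_i^t$ are independent and uniform on $\{1,\dots,m\}$, and $\operatorname{prox}_\phi(z)$ is the minimizer of $\phi(u)+\frac12\|u-z\|^2$.

If the regularizer drawn by node $i$ does not involve block $i$, its proximal map leaves that block unchanged. Thus (2.1) also describes the nodes that do not communicate. The method RandomEdge is the case in which each $G_j$ involves two blocks.

## 3 Convergence Theory

### 3.1 Assumptions and Preliminaries

We work throughout under the standing hypotheses of Lin et al.

**Assumption A.** Problem (1.1) has a solution, and every subgradient of every $G_j$ has norm at most $c$.

In particular, each $G_j$ is $c$-Lipschitz. Let $x^*$ be the solution nearest to $x^0$, and write $H^*=H(x^*)$ and $D=\|x^0-x^*\|$.

As in Lin et al., $x^t$ and $g^t$ are determined by the *history* at time $t$, meaning the indices drawn before iteration $t$. There are finitely many histories at each time, so every expectation below is a finite average. An inequality involving $\mathbb E_t$ is asserted for every history and every $y$. Once the history is fixed, $x^t$ is a fixed point and we may take $y=x^t$.

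### 3.2 Core Technical Lemmas

The first lemma treats the two halves of an iteration as one proximal step.

**Lemma 3.1 (One Step).** *For every $t\ge0$ and $y\in\mathbb R^{nd}$,*

$$
\mathbb E_t\|x^{t+1}-y\|^2\le\|x^t-y\|^2-2\alpha_t\bigl[\langle g^t,x^t-y\rangle+G(x^t)-G(y)\bigr]+\alpha_t^2\bigl(\|g^t\|+mc\bigr)^2. \tag{3.1}
$$

*Proof.* The convex function $h_j:=\langle g^t,\cdot\rangle+mG_j$ is Lipschitz with constant $M:=\|g^t\|+mc$. The optimality condition for $p^j:=\operatorname{prox}_{m\alpha_tG_j}(x^t-\alpha_tg^t)$ reads $x^t-p^j\in\alpha_t\,\partial h_j(p^j)$. Hence

$$
\begin{aligned}
\|p^j-y\|^2-\|x^t-y\|^2
&=2\langle x^t-p^j,\,y-p^j\rangle-\|x^t-p^j\|^2\\
&\le2\alpha_t\bigl[h_j(y)-h_j(p^j)\bigr]-\|x^t-p^j\|^2\\
&\le2\alpha_t\bigl[h_j(y)-h_j(x^t)\bigr]+2\alpha_tM\|x^t-p^j\|-\|x^t-p^j\|^2\\
&\le2\alpha_t\bigl[h_j(y)-h_j(x^t)\bigr]+\alpha_t^2M^2.
\end{aligned}
$$

By (2.1), each block $x_i^{t+1}$ equals $p_i^j$ for a uniformly drawn $j$. Summing over blocks gives $\mathbb E_t\|x^{t+1}-y\|^2=\frac1m\sum_j\|p^j-y\|^2$. The average of the display over $j$ is therefore (3.1). ∎

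The second lemma bounds the last iterate from any starting time.

**Lemma 3.2 (Backward Induction).** *Fix $k\ge0$, and suppose that (1.3) holds for all $t\le k$ and all $y$. For $0\le t\le k$, let*

$$
\tau_t:=\sum_{s=t}^k\alpha_s,\qquad R_t:=\frac C2\Bigl(\alpha_k+\sum_{s=t}^{k-1}\frac{\alpha_s^2}{\tau_{s+1}}\Bigr).
$$

*Then, for all such $t$ and all $y$,*

$$
\mathbb E_tH(x^k)\le H(y)+\frac{\|x^t-y\|^2}{2\tau_t}+R_t.
$$

*Proof.* With $U_t:=\mathbb E_tH(x^k)-R_t$, the claim reads

$$
2\tau_t\bigl[U_t-H(y)\bigr]\le\|x^t-y\|^2\qquad\text{for all }y. \tag{3.2}
$$

For $t=k$, this is (1.3) with its nonnegative left side replaced by zero.

Let $t<k$ and assume (3.2) at time $t+1$. Apply $\mathbb E_t$ and then (1.3). Because $\mathbb E_tU_{t+1}=U_t+C\alpha_t^2/(2\tau_{t+1})$, the terms $C\alpha_t^2$ cancel, leaving

$$
2\tau_{t+1}\bigl[U_t-H(y)\bigr]+2\alpha_t\bigl[H(x^t)-H(y)\bigr]\le\|x^t-y\|^2\qquad\text{for all }y. \tag{3.3}
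$$

At $y=x^t$, this says $U_t\le H(x^t)$. We may therefore replace $H(x^t)$ by $U_t$ in (3.3). Since $\tau_{t+1}+\alpha_t=\tau_t$, the result is (3.2). ∎

### 3.3 Convergence under Bounded Subgradients

It remains to insert the stepsizes.

**Theorem 3.3 (Last-Iterate Convergence).** *Let Assumption A hold, and suppose that every subgradient of $F$ has norm at most $c$. Let $\alpha_t=\alpha/\sqrt{t+1}$ with $\alpha>0$. Then, for every $k\ge0$,*

$$
\mathbb E[H(x^k)-H^*]\le\frac1{2\sqrt{k+1}}\left(\frac{D^2}{\alpha}+(m+1)^2\alpha c^2\bigl(3+2\log(k+1)\bigr)\right). \tag{3.4}
$$

*In particular, (1.2) holds.*

*Proof.* Since $\langle g^t,x^t-y\rangle\ge F(x^t)-F(y)$ and $\|g^t\|\le c$, Lemma 3.1 gives (1.3) with $C=(m+1)^2c^2$. Lemma 3.2 with $t=0$ and $y=x^*$ then bounds the expected gap by $D^2/(2\tau_0)+R_0$.

The stepsizes decrease, so $\tau_s\ge(k+1-s)\alpha_k$. Thus $\tau_0\ge\alpha\sqrt{k+1}$, and

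$$
\sum_{s=0}^{k-1}\frac{\alpha_s^2}{\tau_{s+1}}
\le\alpha_k\sum_{s=0}^{k-1}\frac{k+1}{(s+1)(k-s)}
=\alpha_k\sum_{s=0}^{k-1}\Bigl(\frac1{s+1}+\frac1{k-s}\Bigr)
\le2\alpha_k\bigl(1+\log(k+1)\bigr).
$$

This proves (3.4). The bound (1.2) follows because $(m+1)^2\le2m^2+m+1$. ∎

**Remark 3.4 (The Constant).** The descent lemma of Lin et al. carries the factor $2m^2+2m+1$, whereas their theorem states the smaller factor $2m^2+m+1$. Theorem 3.3 confirms the theorem as stated.

### 3.4 Convergence under Smoothness and Strong Convexity

The next result contains Theorems 5.9, 5.12 and 5.13 of Lin et al. In each case the constants are no larger and the stepsize range is no smaller.

**Theorem 3.5 (Smooth Losses).** *Let Assumption A hold, and let $F$ have an $L$-Lipschitz gradient.*

*(a) If $\alpha_t=\alpha/\sqrt{t+1}$ with $0<\alpha\le1/(3L)$, then $\bar x^k:=\frac1{k+1}\sum_{t=0}^kx^t$ satisfies*

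$$
\mathbb E[H(\bar x^k)-H^*]\le\frac1{2\sqrt{k+1}}\left(\frac{D^2}\alpha+6m^2c^2\alpha\bigl(1+\log(k+1)\bigr)\right).
$$

*Suppose in addition that $F$ is $\mu$-strongly convex, and write $b_k:=\mathbb E\|x^k-x^*\|^2$.*

*(b) If $\alpha_t=2\mu/Q_t$ with $Q_t:=\mu^2t+12L^2$, then $b_k\le A/Q_k$, where $A:=\max\{12L^2D^2,\,24m^2c^2\}$.*

*(c) If $\alpha_t\equiv\alpha\in(0,2\mu/(3L^2))$, let $\Gamma:=2\alpha\mu-3\alpha^2L^2$ and $\rho:=6m^2c^2\alpha^2/\Gamma$. Then $b_k\le(1-\Gamma)^kD^2+\rho$, and*

$$
\mathbb E[H(x^k)-H^*]\le\bigl(\tfrac L2D^2+2mcD\bigr)(1-\Gamma)^{k/2}+\tfrac L2\rho+2mc\sqrt\rho.
$$

*Proof.* We use (3.1) with $y=x^*$. Optimality gives $-\nabla F(x^*)\in\partial G(x^*)$, and $G$ is $mc$-Lipschitz, so $\|\nabla F(x^*)\|\le mc$. With $\delta_t:=\|\nabla F(x^t)-\nabla F(x^*)\|$, it follows that

$$
(\|g^t\|+mc)^2\le(\delta_t+2mc)^2\le3\delta_t^2+6m^2c^2. \tag{3.5}
$$

*Step 1: The convex case.* A convex function with $L$-Lipschitz gradient satisfies

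$$
F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\tfrac1{2L}\|\nabla F(x)-\nabla F(y)\|^2
$$

for all $x,y$ (Nesterov, 2018, Theorem 2.1.5). The bracket in (3.1) is therefore at least $H(x^t)-H^*+\delta_t^2/(2L)$. Since $3\alpha_t^2\le\alpha_t/L$, the terms in $\delta_t^2$ can be dropped:

$$
\mathbb E_t\|x^{t+1}-x^*\|^2\le\|x^t-x^*\|^2-2\alpha_t\bigl[H(x^t)-H^*\bigr]+6m^2c^2\alpha_t^2.
$$

Take expectations and sum over $t\le k$. The gaps are nonnegative and $\alpha_t\ge\alpha_k$, so Jensen's inequality gives (a).

*Step 2: A recursion under strong convexity.* Because $-\nabla F(x^*)\in\partial G(x^*)$, the bracket in (3.1) is at least

$$
\langle\nabla F(x^t)-\nabla F(x^*),\,x^t-x^*\rangle\ge\mu\|x^t-x^*\|^2.
$$

Together with (3.5) and $\delta_t\le L\|x^t-x^*\|$, this gives

$$
b_{t+1}\le(1-2\mu\alpha_t+3L^2\alpha_t^2)\,b_t+6m^2c^2\alpha_t^2. \tag{3.6}
$$

*Step 3: Decreasing stepsizes.* In (b) we have $3L^2\alpha_t\le\mu$. The coefficient of $b_t$ in (3.6) is then at most $1-2\mu^2/Q_t$, which is positive because $\mu\le L$. The claim holds at $t=0$, and $b_t\le A/Q_t$ implies

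$$
b_{t+1}\le\frac{A(Q_t-2\mu^2)+24m^2c^2\mu^2}{Q_t^2}\le\frac{A(Q_t-\mu^2)}{Q_t^2}\le\frac A{Q_t+\mu^2}=\frac A{Q_{t+1}}.
$$

*Step 4: Constant stepsizes.* In (c) we have $0<\Gamma\le\mu^2/(3L^2)<1$, and iterating (3.6) gives the bound on $b_k$. Smoothness of $F$, the bound on $\nabla F(x^*)$ and Lipschitz continuity of $G$ give

$$
H(x)-H^*\le\tfrac L2\|x-x^*\|^2+2mc\|x-x^*\|.
$$

The expected gap is thus at most $\frac L2b_k+2mc\sqrt{b_k}$. Insert the bound on $b_k$, and use $\sqrt{u+v}\le\sqrt u+\sqrt v$ and $(1-\Gamma)^k\le(1-\Gamma)^{k/2}$. ∎

## 4 Conclusion and Future Work

The last-iterate theorem for BlockProx follows from one proximal estimate and an induction whose step is a substitution. The induction uses neither convexity of $H$ nor monotonicity of the stepsizes. Of the squared distance, it uses only that it is nonnegative and vanishes when the two points coincide. It therefore applies equally to a version of (1.3) with a Bregman divergence.

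Our bounds hold in expectation, and we do not claim that their constants are optimal. For smooth convex losses we have treated only the averaged iterate, as Lin et al. do. Vaidyan et al. (2026a) have since obtained last-iterate guarantees in that setting, with stochastic gradients whose variance need not be bounded. It would be useful to know whether backward induction shortens those proofs as well.
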